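# Self-Filling Diffusion Policy: The Price of a Donut Hole under Any Spectral Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion Policy trains on suboptimal demonstrations at high and low noise. It relies on expert data for the noise levels in between, the "donut hole". We show that the policy's own samples can stand in for this expert data, and we determine the worst-case cost of the substitution.

Suppose that suboptimal data supplies both ends of the reverse process with total KL error $\delta$. Suppose also that target and generated actions obey a pathwise bound, possibly infinite, on each frequency. We assume no Gaussianity, smoothness or mixing. We give an explicit sum over frequencies, $\Lambda$, such that the minimax total variation error without expert data lies between $c\min\{1,e^{c\Lambda}\sqrt\delta\}$ and $Ce^{C\Lambda}\sqrt\delta$, for universal constants $c,C$. With exact retraining, the upper bound is attained by *self-filling*: repeatedly retrain the missing noise levels on the model's own output.

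For unconstrained actions in $\mathbb R^N$ and a hole of logarithmic width $w\ge1$, we have $\Lambda=Ne^w$. A pathwise power law with exponent $\alpha\in(1,3)$ lowers this to order $d\,w^{1-1/\alpha}$ for $1\le w\le d^\alpha$, where $d\le N$ counts the frequencies visible at the lower edge of the hole. The analysis is at the population level and rests on an uncertainty principle for Gaussian noise.

## 1 Introduction

Robot demonstrations are often right in one respect and wrong in another. Simulated trajectories may follow the correct plan with incorrect contacts. Real trajectories from another task may have correct contacts and the wrong plan. Wei et al. [1], building on Ambient Diffusion Omni [2], exploit this by admitting a suboptimal sample only at diffusion times $t\in[0,t_{\max})\cup(t_{\min},T]$.

Between $t_{\max}$ and $t_{\min}$, no suboptimal sample is admissible. Daras et al. [2] call this the *donut paradox*. In the Open X-Embodiment experiments of [1], over a million suboptimal demonstrations are available, yet the hole is trained on at most 150 expert ones. The theory in [1] treats each end separately, for stationary Gaussians. It leaves open what the hole contains that the ends do not, and whether the spectral power law of robot data helps beyond the Gaussian case.

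Our starting point is that the two ends constrain the middle. If two action distributions are both restored by the same low-noise sampler, then their difference survives low noise almost intact. If they also agree at high noise, then that difference is almost entirely erased inside the hole. We determine how abruptly Gaussian noise can do this, and we give a training loop that enforces both constraints. Our contributions are the following.

- **An uncertainty principle.** For every spectral envelope (a pathwise bound on each frequency), we determine how well a feature can be both visible below the hole and hidden above it. The exponent is an explicit quantity $\Lambda$, up to universal constants (Theorem 1).
- **Self-filling.** If the ends have KL error $\delta$ and retraining is exact, then filling the hole with the model's own samples recovers any target in the envelope to error $O(e^{48\Lambda}\sqrt\delta)$ (Theorem 3). No method without expert data improves the order of the exponent (Theorem 2).
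- **The power law beyond Gaussians.** For a fixed power-law envelope, $\Lambda$ stays bounded as the dimension grows exactly when $\alpha>1$. For $1<\alpha<3$, it grows sublinearly in the logarithmic width of the hole. Without an envelope it grows exponentially (Corollary 1).
- **Individual instances.** With exact retraining, self-filling recovers whatever the two ends determine, up to a polynomial change in tolerance (Theorem 4). If its iterates have Lipschitz denoisers, the amplification does not depend on the dimension (Proposition 1).

## 2 Related Work

**Noise-dependent data usage.** The methods of [1, 2] use target data wherever suboptimal data is inadmissible. Ambient Dataloops [3] alternates between training a model and restoring its dataset. Self-Cleaning Diffusion [4] transports suboptimal samples toward a small clean set. These works do not quantify what is lost when an interval of noise levels has no data.

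**EM for corrupted data.** SFBD [5] and DiffEM [6] retrain a diffusion model on its own reconstructions of noisy data, and they are the closest precedents for our algorithm. They prove convergence rates for the *noisy* distribution by a telescoping KL argument, which also appears in [7] and which we reuse. For the clean distribution, SFBD bounds the characteristic function pointwise. DiffEM assumes that clean KL is locally bounded by a multiple of noisy KL. Under additive Gaussian noise this assumption fails for every target with a density, because rapid oscillations are smoothed away. We add a fixed low-noise sampler and prove the stability inequality that the resulting loop needs. The extra step resembles smoothed EM [8]. Koehler, Lee and Vuong [9] also complete a low-noise model, but they initialize from clean samples.

**Hiding information under noise.** Li and Chen [10] locate the noise windows in which features of mixture models emerge. Theorem 1 limits how sharp any such window can be. It can also be read as a one-bit reliability–secrecy tradeoff for the wiretap channel [11], in the spirit of lattice transference [12]. Its upper bound uses polynomial approximation followed by unbiased estimation, as in [13]. Its lower bound uses random wiretap codes, nested linear codes [14], and the secret-sharing scheme of Komargodski, Naor and Yogev [15].

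## 3 Background

### 3.1 Diffusion Policy

A Diffusion Policy [16] samples an action chunk $X\in\mathbb R^N$ by reversing a Gaussian noising process, conditionally on an observation. We fix the observation until Corollary 2.

For a finite signed measure $\nu$, let $\|\nu\|=|\nu|(\mathbb R^N)$ and $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$. Thus $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Markov kernels act on the right of measures. The letters $c,C$ denote positive universal constants that may change between occurrences.

The hole is the interval of noise levels between $a=\sigma_{t_{\max}}>0$ and $b=\sigma_{t_{\min}}>a$. Write
$$r=b/a,\qquad w=\log r,\qquad U=X+aZ,\qquad V=U+\sqrt{b^2-a^2}\,Z',$$
where $Z,Z'$ are independent standard Gaussians. When $X\sim\rho$, let $B_\rho$ be the conditional law of $U$ given $V$, and let $R_\rho$ be the conditional law of $X$ given $U$. The exact reverse process factors as $\rho=\rho_bB_\rho R_\rho$.

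### 3.2 Problem Setting

Let $p$ be the target. High-noise training yields a probability density $\mu$ for $V$. Low-noise training yields a kernel $R$ from $U$ to $X$. For example, exact training on two suboptimal sources gives $\mu=q^{\rm hi}_b$ and $R=R_{q^{\rm lo}}$.

**Definition 1 (Valid ends).** The pair $(\mu,R)$ is *$\delta$-valid* for $p$ if
$$\mathrm{KL}(p_b\|\mu)+\mathbb E_{U\sim p_a}\mathrm{KL}\big(R_p(\cdot|U)\,\|\,R(\cdot|U)\big)\le\delta .$$

This quantifies the premise of [1]. Contraction through noise is meant to make the first term small, and locality the second. Both terms include any estimation and sampling error at the ends.

> **Problem Statement.** Given a $\delta$-valid pair $(\mu,R)$ and no samples from $p$, how accurately can one sample from $p$, and by what algorithm?

The *residual* of a candidate law $\rho$ measures its disagreement with the ends:
$$\mathrm{Res}(\rho)=\mathrm{TV}(\rho_b,\mu)+\mathrm{TV}(\rho,\rho_aR).$$
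By Pinsker's inequality and data processing, $\delta$-validity implies $\mathrm{Res}(p)\le\sqrt\delta$.

## 4 Spectral Envelopes of Robot Data

Write $x_1,\dots,x_N$ for the coordinates of $x$ in a fixed orthonormal basis, such as the real Fourier basis.

**Definition 2 (Spectral envelope).** For $\ell\in(0,\infty]^N$, let
$$S=\{x\in\mathbb R^N:|x_f|\le\ell_f\text{ for all }f\}.$$
The envelope is a *power law* with exponent $\alpha>0$ if $\ell_f^2=\ell_1^2f^{-\alpha}$ with $\ell_1<\infty$.

**Throughout, $p$ and every $R(\cdot|U)$ are supported in $S$.** Taking all $\ell_f=\infty$ makes this assumption vacuous. A finite envelope constrains each trajectory, which is stronger than the average power law measured in [1]. It places no restriction on the dependence between frequencies.

**Definition 3 (Price of the hole).** Let $u_f=\ell_f/a$ and $L_f=1+\log_+(r^{3/2}/u_f)$. Define
$$\boxed{\ \Lambda=\min\{1,w^2\}\sum_{f=1}^N\lambda_f,\qquad \lambda_f=\min\big\{u_f^2,\ (u_fL_f)^{2/3},\ r\big\}.\ }$$

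A weak frequency contributes its signal-to-noise ratio $u_f^2$. An unconstrained frequency contributes $r$. The middle expression governs the range between these extremes.

## 5 Theoretical Foundations

All proofs are in the appendices.

### 5.1 An Uncertainty Principle for Gaussian Noise

For a difference of distributions $\nu$, the quantity $\|\nu\|-\|\nu_a\|$ is the mass erased below the hole. The quantity $\|\nu_b\|$ is the mass that survives above it. They cannot both be too small.

**Theorem 1 (No difference is confined to the hole).** *For every envelope, every $0<a<b$, and every finite signed measure $\nu$ on $S$,*
$$\boxed{\ \|\nu\|\le e^{48\Lambda+9}\big(\|\nu\|-\|\nu_a\|+\|\nu_b\|\big).\ }\tag{1}$$
*Conversely, for every envelope and every $0<a<b$, there are probability laws $P,P'$ on $S$ with*
$$1-\mathrm{TV}(P_a,P'_a)+\mathrm{TV}(P_b,P'_b)\le Ce^{-c\Lambda}.\tag{2}$$

Since $\|\nu_a\|\ge\|\nu_aR\|$, we have $\|\nu\|-\|\nu_a\|\le\|\nu-\nu_aR\|$. Applying (1) to the difference of two laws $\rho,\rho'$ on $S$ therefore gives
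$$\mathrm{TV}(\rho,\rho')\le e^{48\Lambda+9}\big(\mathrm{Res}(\rho)+\mathrm{Res}(\rho')\big).\tag{3}$$
The converse (2) limits every learning method.

**Theorem 2 (The price is unavoidable).** *For every envelope, every $0<a<b$, and every $\delta>0$, there are laws $q,p^+,p^-$ on $S$ such that $(q_b,R_q)$ is $\delta$-valid for both $p^+$ and $p^-$, and*
$$\mathrm{TV}(p^+,p^-)\ge c\min\{1,e^{c\Lambda}\sqrt\delta\}.$$
*A procedure with no target samples has expected TV error at least half this amount on one of the two targets, even if it knows $q$ exactly.*

### 5.2 The Spectral Power Law Lowers the Price

Without an envelope, $\Lambda=Ne^w\min\{1,w^2\}$. A power law changes the dependence on both $N$ and $w$.

**Corollary 1 (Price under a power law).** *Let $\ell_f^2=\ell_1^2f^{-\alpha}$ and $d=(\ell_1/a)^{2/\alpha}$.*

1. *For fixed $\ell_1,a,b$, the price $\Lambda$ is bounded as $N\to\infty$ if and only if $\alpha>1$.*
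2. *If $1<\alpha<3$, $1\le d\le N$ and $w\le d^\alpha$, then, with constants depending only on $\alpha$,*
$$\boxed{\ \Lambda\asymp d\,\min\{w^2,\ w^{1-1/\alpha}\}.\ }$$

The average spectra reported in [1] have exponents between 1.47 and 2.27, inside the range of part 2.

## 6 Self-Filling: Method

By (3), it suffices to find a law with small residual. Self-filling does this by changing only the data used inside the hole.

### 6.1 Phase 1: Initialization

Train $\mu$ and $R$ on the admissible suboptimal data and freeze them. Connect them by the product Gaussian kernel $G_0(\cdot|v)$ whose $f$-th coordinate is
$$\mathcal N\big(v_f,\ b^2-a^2\big)\ \text{ if }u_f\ge1,\qquad \mathcal N\big(v_f/r^2,\ (b^2-a^2)/r^2\big)\ \text{ if }u_f<1.$$
This kernel needs no training. Its error will be bounded by
$$D=w\sum_f\min\{1,u_f^2\}\le Nw .$$

### 6.2 Phase 2: Retraining

For $j=0,\dots,k-1$:

1. Generate actions from the current model $p^j=\mu G_jR$.
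2. Train the denoisers inside the hole on these actions with the usual denoising loss. Call the resulting reverse kernel $G_{j+1}$.

The output is $\bar p=\frac1k\sum_{j<k}p^j$, which is sampled by choosing a checkpoint uniformly at random.

Retraining is *exact* if $G_{j+1}=B_{p^j}$. It has *error $\tau$* if, for every $j$,
$$\mathbb E\log\frac{B_{p^j}(U|V)}{G_{j+1}(U|V)}\le\tau\quad\text{both when }X\sim p^j\text{ and when }X\sim p.$$
The condition under $p$ is of the kind used in [6]. Exact retraining has $\tau=0$.

## 7 Guarantees

### 7.1 Main Result

**Theorem 3 (Self-filling recovers the target).** *Suppose that $(\mu,R)$ is $\delta$-valid for $p$ and that retraining has error $\tau$. Let $\varepsilon^2=\delta+\tau+(D+1)/k$. Then*
$$\boxed{\ \mathrm{Res}(\bar p)\le6\varepsilon,\qquad \mathrm{TV}(\bar p,p)\le e^{48\Lambda+11}\,\varepsilon.\ }$$

With exact retraining and $k=\lceil(D+1)/\delta\rceil$, this matches Theorem 2 up to universal constants in the exponent and the prefactor. The number of rounds is at most linear in $N$. Neither $\delta$ nor $\tau$ accumulates over the rounds.

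### 7.2 Individual Instances

A particular pair $(\mu,R)$ may determine the target far better than the worst case. Let $\operatorname{diam}(\eta)$ be the TV diameter of the set of laws on $S$ with residual at most $\eta$. Any procedure that sees only $(\mu,R)$ has worst-case error at least $\frac12\operatorname{diam}(\eta)$ over the targets in this set.

**Theorem 4 (Self-filling adapts to the instance).** *Suppose that retraining is exact and that $\mathrm{Res}(p)\le\eta$, where $0<\eta\le1$. No KL bound is required. With $k=\lceil((D+1)/\eta)^{1/3}\rceil$,*
$$\mathrm{TV}(\bar p,p)\le\operatorname{diam}\big(15(D+1)^{1/3}\eta^{1/6}\big).$$

The next result puts a regularity condition on the generated distributions instead of on the target.

**Proposition 1 (Lipschitz denoisers give polynomial amplification).** *In the setting of Theorem 3, suppose that $S$ is bounded. Suppose also that the optimal denoiser of each $p^j$ is $\beta$-Lipschitz at every noise level in $[a,b]$. Then*
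$$\mathrm{KL}(p\|p^k)\le(1-r^{-2\beta})^k(D+\delta)+r^{2\beta}(\delta+\tau).$$

### 7.3 Comparison with Switching Sources

A simpler way to close the hole is to extend both sources into it. One uses the exact reverse process of $q^{\rm hi}$ above some noise level $s$, and that of $q^{\rm lo}$ below it.

**Proposition 2 (Switching is suboptimal).** *For all $0<a<b$ and $0<\delta\le\frac12$, there are laws $p,q^{\rm hi},q^{\rm lo}$ on $\mathbb R^2$ such that $(q_b^{\rm hi},R_{q^{\rm lo}})$ is $\delta$-valid for $p$, but every switching level $s>0$ gives TV error at least $\delta^{2/r}/16$.*

Exact self-filling achieves $O_r(\sqrt\delta)$ on these instances. For $r>4$, this is polynomially smaller as $\delta\to0$.

### 7.4 Closed-Loop Performance

**Corollary 2 (Rollout error).** *Let the expert draw each of $H$ action chunks from $p(\cdot|O)$. Suppose that the hypotheses of Theorem 3 hold conditionally on each observation $o$, with a common envelope and hole, and with errors $\delta(o),\tau(o)$. Let $\bar\delta,\bar\tau$ be their means at a uniformly chosen step of an expert rollout. For any dynamics, the rollout laws of $\bar p$ and $p$ are within TV distance*
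$$He^{48\Lambda+11}\sqrt{\bar\delta+\bar\tau+(D+1)/k}.$$

## 8 Limitations and Future Work

The results concern distributions and kernels. We report no experiments, and we do not bound the samples or computation that a network needs to reach given $\delta$ and $\tau$. One of the two conditions defining $\tau$ is measured under the target, so it is not implied by a small training loss. Validity of the ends is assumed. In Corollary 2 it is assumed at the expert's observations, so observation shift remains open.

The constants in the two exponents are far apart, and $e^{48\Lambda}$ is too large to certify a practical policy. Theorem 2 shows that exponential dependence on $\Lambda$ cannot be removed without further assumptions. Finding verifiable conditions under which Proposition 1 applies is a natural next step.

## 9 Conclusion

Sufficiently accurate ends of a diffusion model determine its middle, and retraining on the model's own samples recovers it. The worst-case cost is exponential in an explicit sum over frequencies. This gives the spectral power law a role that does not depend on Gaussianity: it limits how much can be hidden in the donut hole.

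## Appendix A: The Uncertainty Principle

**Preliminaries.** Write $[x]$ for the unit mass at $x$, and $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. We use the standard inequalities
$$\tfrac12\mathrm{BC}^2\le1-\mathrm{TV}\le\mathrm{BC},\qquad \mathbb E_P\log_+\tfrac{dP}{dQ}\le\mathrm{KL}(P\|Q)+1,\tag{4}$$
and the identity $\mathrm{BC}([x]_\sigma,[x']_\sigma)=e^{-|x-x'|^2/8\sigma^2}$. For a Markov kernel $W$ and the Jordan decomposition $\nu=\nu^+-\nu^-$,
$$\|\nu\|-\|\nu W\|=2\int\min(\nu^+W,\nu^-W).\tag{5}$$

We drop the index $f$ when discussing one coordinate. Always $\min\{1,u^2\}\le\lambda\le\min\{u^2,r\}$. Since $x(1+\log\frac1x)\le1$ on $(0,1]$, there are three regimes:

| Regime | Condition | $\lambda$ |
|---|---|---|
| I | $u^2\le L$ | $u^2$ |
| II | $u^2>L$ and $u<r^{3/2}$ | $(uL)^{2/3}$ |
| III | $u\ge r^{3/2}$, so that $L=1$ | $r$ |

In regime II, $ru^{-2/3}=e^{2(L-1)/3}$. Throughout this appendix, $\Delta=\|\nu\|-\|\nu_a\|$.

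### A.1 Proof of (1) for $w<1$

Let $W(\cdot|x)$ add noise of level $b$ and then divide by $r$ each coordinate with $u_f<1$. The division is invertible, so $\|\nu W\|=\|\nu_b\|$. For $x\in S$,
$$\mathrm{KL}\big(W(\cdot|x)\,\|\,[x]_a\big)\le\sum_{u_f\ge1}\Big(\frac{r^2-1}2-\log r\Big)+\sum_{u_f<1}\frac{(1-1/r)^2u_f^2}{2}\le(r-1)^2\sum_f\min\{1,u_f^2\}\le3\Lambda.$$
The last step uses $r-1\le(e-1)w$.

Put $M=e^{8(3\Lambda+1)}$. By (4) and Markov's inequality, $W(\cdot|x)$ is at most $M[x]_a$ plus a measure of mass at most $1/8$. Integrate this against $\nu^+$ and $\nu^-$, and apply (5):
$$\|\nu\|-\|\nu_b\|\le M\Delta+\tfrac14\|\nu\|.$$
Rearranging proves (1). ∎

### A.2 Proof of (1) for $w\ge1$

Here $\Lambda=\sum_f\lambda_f$. We first construct a small random displacement whose law can be estimated without bias at noise level $b$.

**Lemma 1.** *For each coordinate there is an entire function $z\mapsto J(z)$, with values in the finite complex measures on $\mathbb R$, with the following properties. For real $x$ with $|x|\le\ell$, the measure $J(x)$ is a probability law, and*
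$$\int(y-x)^2J(x)(dy)\le12a^2\lambda,\qquad \mathbb E\|J(x+b\zeta)\|^2\le e^{4\lambda},$$
*where $\zeta=Z+iZ'$ for independent standard normal variables $Z,Z'$.*

*Proof.* In regime I, take $J(z)=[0]$.

In regime II, let $n=\lfloor(u^2/L)^{1/3}\rfloor\ge1$. The Fejér–Korovkin kernel [17] is an even probability density on the circle and a trigonometric polynomial of degree $n$. A sample $\xi$ from it satisfies $\mathbb E\cos\xi=\cos\frac\pi{n+2}$. For $x=\ell\cos\theta$, let $J(x)$ be the law of $\ell\cos(\theta+\xi)$. The mean squared displacement is at most
$$2\ell^2\Big(1-\cos\frac\pi{n+2}\Big)\le\frac{\pi^2\ell^2}{(n+2)^2}\le\pi^2a^2\lambda.$$

The map $J$ is an even trigonometric polynomial in $\theta$, hence a polynomial of degree at most $n$ in $x$. Bernstein's growth inequality states that a complex polynomial of degree at most $n$, bounded by 1 on $[-\ell,\ell]$, has modulus at most $(1+2|z|/\ell)^n$ on $\mathbb C$. Applying it to $\int g\,dJ(z)$ for every $|g|\le1$ gives the same bound for $\|J(z)\|$.

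We have $\mathbb E|\zeta|^{2n}=2^nn!\le(2n)^n$ and $r\sqrt n/u\le ru^{-2/3}\le e^{L-1}$. By Minkowski's inequality,
$$\mathbb E\|J(x+b\zeta)\|^2\le\big(3+2r\sqrt{2n}/u\big)^{2n}\le(6e^{L-1})^{2n}\le e^{4nL}\le e^{4\lambda}.$$

In regime III, let $\omega=1/(a\sqrt r)$, and let $K$ be the probability density proportional to $(\sin(\omega y/4)/y)^4$. Its variance is $12/\omega^2=12a^2r$. Let $J(z)$ have density $y\mapsto K(y-z)$. Since $K$ is entire of exponential type $\omega$, the Plancherel–Pólya inequality [18] gives $\|J(z)\|\le e^{\omega|\operatorname{Im}z|}$. Hence $\mathbb E\|J(x+b\zeta)\|^2\le2e^{2r}\le e^{4r}$. ∎

**Step 1: a small $\Delta$ separates the two signs of $\nu$.** Let $g$ be the sign of the density of $\nu_a$, and put $G(x)=\mathbb Eg(x+aZ)\in[-1,1]$. Then
$$\Delta=\int(1-G)\,d\nu^++\int(1+G)\,d\nu^-.$$
Set $\eta=\frac12e^{-48\Lambda}$ and $A_\pm=\{x:\pm G(x)\ge1-\eta\}$. The exceptional mass $m=\nu^+(A_+^c)+\nu^-(A_-^c)$ is at most $\Delta/\eta$. If $m\ge\|\nu\|/6$, then $\|\nu\|\le12e^{48\Lambda}\Delta$ and we are done. So assume $m<\|\nu\|/6$.

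For $x\in A_+$ and $x'\in A_-$, inequality (4) gives
$$2-2\eta\le G(x)-G(x')\le2\,\mathrm{TV}([x]_a,[x']_a)\le2-e^{-|x-x'|^2/4a^2}.$$
Thus $|x-x'|\ge2t$, where $t^2=48a^2\Lambda$.

**Step 2: an entire function detects the separation.** Let $\chi=1$ at points within distance less than $t$ of $A_+$, and let $\chi=-1$ elsewhere. Define
$$F(z)=\int\chi\ d\big(J_1(z_1)\otimes\dots\otimes J_N(z_N)\big),\qquad z\in\mathbb C^N.$$
On $S$ we have $|F|\le1$. By Lemma 1 and Markov's inequality, the product kernel moves a point of $S$ by at least $t$ with probability at most $1/4$. So $\pm F\ge\frac12$ on $A_\pm\cap S$, and
$$\int F\,d\nu\ge\tfrac12(\|\nu\|-m)-m\ge\tfrac14\|\nu\|.$$

**Step 3: this function is observable at noise level $b$.** Put $\psi(y)=\mathbb EF(y+ibZ')$. The mean value property gives $\mathbb E\psi(x+bZ)=F(x)$. Since $|F(z)|\le\prod_f\|J_f(z_f)\|$, Jensen's inequality and Lemma 1 give $\mathbb E|\psi(x+bZ)|^2\le e^{4\Lambda}$ for $x\in S$. By Cauchy–Schwarz and $|\nu_b|\le|\nu|_b$,
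$$\tfrac14\|\nu\|\le\Big|\int\psi\,d\nu_b\Big|\le\big(e^{4\Lambda}\|\nu\|\,\|\nu_b\|\big)^{1/2}.$$
Therefore $\|\nu\|\le16e^{4\Lambda}\|\nu_b\|$, which proves (1). ∎

## Appendix B: Sharpness

Call the left side of (2) the *defect* of $(P,P')$. We give one construction for coordinates with small $\lambda_f$ and another for coordinates with large $\lambda_f$.

### B.1 Coordinates with a small price

**Lemma 2.** *Let $s=\sum_f\min\{1,u_f^2\}$. Some pair of laws on $S$ has defect at most $C\exp(-cs\min\{1,w^2\})$.*

*Proof.* Greedily form disjoint groups of coordinates so that the sum of $\min\{1,u_f^2\}$ in each group lies in $[1,2)$. This yields $k>(s-1)/2$ groups. The claim is trivial if $k=0$. Each group supports a vector of $S$ with norm $a$, so $S$ contains an isometric copy of $\{\pm a\}^k$. Directions orthogonal to this copy carry only noise, and we work in $\mathbb R^k$.

Let $Q$ be uniform on $\{\pm a\}^k$. For $X\sim Q$, let $\iota_\sigma=\log\frac{d[X]_\sigma}{dQ_\sigma}(X+\sigma Z)$. With $\gamma=a^2/\sigma^2\le1$, this variable has the law of
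$$\sum_{i=1}^k\Big(\log2-\log\big(1+e^{-2\gamma-2\sqrt\gamma Z_i}\big)\Big).$$
Its mean is $kI(\gamma)$, where $I$ is the mutual information of the binary-input Gaussian channel. It is $2\sqrt k$-Lipschitz in $Z$, so each one-sided deviation of size $t$ has probability at most $e^{-t^2/8k}$.

The identity $I'=\frac12\mathrm{mmse}$ [19] and the monotonicity of $\mathrm{mmse}$ give $I(1)-I(r^{-2})\ge c(1-r^{-2})$. Set
$$t=\tfrac k4\big(I(1)-I(r^{-2})\big),\qquad M=\big\lceil e^{kI(r^{-2})+2t}\big\rceil.$$
Let $P,P'$ be the empirical measures of two independent samples of size $M$ from $Q$. Shannon's random coding bound [20] and the soft covering bound [21] state, for every threshold $\theta$, that
$$\tfrac12\mathbb E\big[1-\mathrm{TV}(P_a,P'_a)\big]\le\Pr(\iota_a\le\theta)+2Me^{-\theta},\qquad \mathbb E\,\mathrm{TV}(P_b,Q_b)\le\Pr(\iota_b>\theta)+\tfrac12\sqrt{e^\theta/M}.$$
In the first bound, the left side is the Bayes error for identifying the sample, which is at most the error for decoding all $2M$ codewords.

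Take $\theta=kI(1)-t$ in the first bound and $\theta=kI(r^{-2})+t$ in the second. Since $t\le k$, the expected defect is at most $13e^{-t^2/8k}$. Finally, $t^2/k\ge ck\min\{1,w^2\}$. ∎

### B.2 Coordinates with a large price

Put $\lambda_*=40000$. Each coordinate with $\lambda\ge\lambda_*$ can hide one bit by itself.

**Lemma 3.** *If $\lambda\ge\lambda_*$, there are laws $Q^0,Q^1$ on $\{x\in\mathbb R:|x|\le\ell\}$ with*
$$\mathrm{BC}(Q^0_a,Q^1_a)\le e^{-\lambda/40},\qquad \mathrm{TV}(Q^0_b,Q^1_b)\le e^{-\lambda/40}.$$

*Proof.* Let $s=a\sqrt\lambda/3$ and $n=\lceil\lambda/L\rceil$. Take $s$ times a sum of $n$ independent uniform signs. Let $Q^0$ and $Q^1$ be its laws conditioned on an even and an odd number of minus signs.

In regime I, $n=1$ and $s\le\ell$. In regimes II and III, $n\le2\lambda/L$ and $\lambda^{3/2}\le uL$, so $ns\le\ell$. The supports are therefore admissible.

The two supports are $2s$ apart, so $1-\mathrm{TV}(Q^0_a,Q^1_a)\le2e^{-s^2/2a^2}$. By (4), $\mathrm{BC}(Q^0_a,Q^1_a)\le2e^{-\lambda/36}\le e^{-\lambda/40}$.

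Next, $\frac12(Q^0-Q^1)$ is the $n$-fold convolution of $\frac12([s]-[-s])$. Splitting the Gaussian into $n$ equal convolution factors gives
$$\mathrm{TV}(Q^0_b,Q^1_b)\le(s\sqrt n/b)^n.$$
The ratio $b/(s\sqrt n)=3r/\sqrt{\lambda n}$ is at least $e^{L/3}$ in each regime:

- In regime I, $1\le u^2\le r$. The ratio is at least $3\sqrt r$, while $L\le1+\frac32w$.
- In regime II, the ratio is at least $\frac3{\sqrt2}e^{2(L-1)/3}L^{-1/6}\ge e^{L/2}$, because $L\le e^{L-1}$.
- In regime III, the ratio is at least $3/\sqrt2$, and $L=1$.

Hence $\mathrm{TV}(Q^0_b,Q^1_b)\le e^{-nL/3}\le e^{-\lambda/3}$. ∎

We must combine these bits so that both exponents add, although the $\lambda_f$ may differ greatly.

**Lemma 4 (Weighted code).** *Let $\lambda_1\ge\dots\ge\lambda_k>0$ have sum $\Sigma$. For $x\in\mathbb F_2^k$, write $\lambda(x)=\sum_{f:x_f=1}\lambda_f$. There are a linear code $\mathcal C\subset\mathbb F_2^k$ and a vector $z$ such that:*

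1. *$\lambda(x)\ge\Sigma/480$ for every $x\in z+\mathcal C$;*
2. *$\lambda(y)\ge\Sigma/480$ for every $y\in\mathcal C^\perp$ with $\langle y,z\rangle=1$.*

*Proof.* If $\lambda_1\ge\Sigma/6$, take $\mathcal C=\{0\}$ and $z=(1,0,\dots,0)$. Assume otherwise.

*Blocks.* Split the coordinates into consecutive blocks of sizes $3m_t$, where $m_t=2^{t-1}$. Let $n$ be the number of complete blocks. For $t\le n$, let $\Sigma_t$ be $m_t$ times the smallest weight in block $t$. Block $t+1$ has total weight at most $6\Sigma_t$. So $\Sigma\le3\lambda_1+6\sum_{t\le n}\Sigma_t$, which gives $\sum_{t\le n}\Sigma_t\ge\Sigma/12$.

*Inner codes.* For every $m\ge1$, there are subspaces $\mathcal A\subset\mathcal B\subset\mathbb F_2^{3m}$, of dimensions $m$ and $2m$, such that every nonzero vector of $\mathcal B$ or $\mathcal A^\perp$ has more than $m/20$ ones. To see this, choose the nested pair uniformly at random. A fixed nonzero vector lies in $\mathcal B\cup\mathcal A^\perp$ with probability at most $2^{1-m}$. The number of nonzero vectors with at most $m/20$ ones is zero if $m<20$, and at most $2^{0.4m}$ otherwise. A union bound gives the claim. Fix such a pair $(\mathcal A_t,\mathcal B_t)$ for $m=m_t$, and identify $\mathcal B_t/\mathcal A_t$ with $\mathbb F_2^{m_t}$.

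*Outer code.* We use the following fact from [15]. Let $\Gamma$ be an upward-closed family of subsets of $\{1,\dots,n\}$ with $\varnothing\notin\Gamma$. A secret bit can be shared $\mathbb F_2$-linearly, with at most $2^{t-1}$ bits for player $t$, so that sets in $\Gamma$ determine the secret and all other sets learn nothing about it.

For completeness, here is the induction on $n$. On players $2,\dots,n$, define $\Gamma_0=\{T:T\in\Gamma\}$ and $\Gamma_1=\{T:T\cup\{1\}\in\Gamma\}$, so that $\Gamma_0\subset\Gamma_1$. Share the secret according to $\Gamma_0$. If $\{1\}\in\Gamma$, give the secret to player 1. Otherwise, give player 1 a uniform bit $\xi$, and independently share the sum of the secret and $\xi$ according to $\Gamma_1$. Sets in $\Gamma$ recover the secret. A set outside $\Gamma$ learns nothing from the first sharing, and it either lacks $\xi$ or learns nothing from the second. Share sizes at most double in each step.

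Apply this fact to the family of sets that carry more than half of $\sum_t\Sigma_t$. Pad share $t$ with zeros to $m_t$ bits, and encode it in block $t$ by any vector of the corresponding coset of $\mathcal A_t$ in $\mathcal B_t$. Set the leftover coordinates to zero. The encodings of the secret 0 form a linear code $\mathcal C$, and the encodings of 1 form a coset $z+\mathcal C$.

*Distances.* Let $x\in z+\mathcal C$. The blocks where $x$ vanishes hold zero shares, which are consistent with the secret 0. That set of blocks is therefore not in $\Gamma$. So the nonzero blocks of $x$ carry at least half of $\sum_t\Sigma_t$, and each lies in its $\mathcal B_t$.

Now let $y\in\mathcal C^\perp$ with $\langle y,z\rangle=1$. Since $\mathcal C$ contains each $\mathcal A_t$, block $t$ of $y$ lies in $\mathcal A_t^\perp$. Pairing $y$ with an encoding thus computes the secret from the shares in the nonzero blocks of $y$. Those blocks form a set in $\Gamma$.

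In both cases a nonzero block $t$ contributes weight at least $\Sigma_t/20$. The total is at least $\frac1{20}\cdot\frac12\cdot\frac\Sigma{12}$. ∎

### B.3 Proof of (2)

Call a coordinate *small* if $\lambda_f<\lambda_*$. A small coordinate satisfies $\lambda_f\le\lambda_*\min\{1,u_f^2\}$. If the small coordinates carry at least half of $\sum_f\lambda_f$, then Lemma 2 proves (2).

Otherwise, the $k$ remaining coordinates have total weight $\Sigma\ge\max\{\Lambda/2,\lambda_*k\}$. Set the small coordinates to zero, and apply Lemmas 3 and 4 to the others. For $x\in\mathbb F_2^k$, let $Q^x=\bigotimes_fQ_f^{x_f}$. Let $P$ and $P'$ be the averages of $Q^x$ over $\mathcal C$ and over $z+\mathcal C$. By Lemma 4(1),
$$1-\mathrm{TV}(P_a,P'_a)\le\frac1{|\mathcal C|}\sum_{x\in\mathcal C,\ x'\in z+\mathcal C}\mathrm{BC}(Q^x_a,Q^{x'}_a)\le2^ke^{-\Sigma/19200}.$$
Expanding in characters of $\mathbb F_2^k$ gives
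$$\frac{P-P'}2=\sum_{y\in\mathcal C^\perp,\ \langle y,z\rangle=1}\ \bigotimes_f\frac{Q_f^0+(-1)^{y_f}Q_f^1}2 .$$
After smoothing at level $b$, the term indexed by $y$ has norm at most $e^{-\lambda(y)/40}$. By Lemma 4(2), $\mathrm{TV}(P_b,P'_b)\le2^ke^{-\Sigma/19200}$. Since $k\le\Sigma/40000$, the defect is at most $2e^{-c\Lambda}$. This completes the proof of Theorem 1. ∎

### B.4 Proof of Theorem 2

Let $\zeta=Ce^{-c\Lambda}$ be the bound in (2). If $\zeta\le\frac12$, take $P,P'$ from (2). Otherwise $\Lambda=O(1)$, and we take two distinct point masses and reset $\zeta=1$. In either case the defect is at most $\zeta$, and $\mathrm{TV}(P,P')\ge\frac12$.

Let $q=\frac12(P+P')$ and $h=(dP-dP')/(dP+dP')\in[-1,1]$. Define
$$p^\pm=(1\pm th)q,\qquad t=\min\big\{\tfrac12,\sqrt{\delta/(2\zeta)}\big\}.$$
For $X\sim q$, put $h_\sigma=\mathbb E[h(X)\mid X+\sigma Z]$, so that $\mathbb E|h_\sigma|=\mathrm{TV}(P_\sigma,P'_\sigma)$. Bounding KL by $\chi^2$ gives
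$$\mathrm{KL}(p^\pm_b\|q_b)\le t^2\,\mathbb Eh_b^2\le t^2\,\mathrm{TV}(P_b,P'_b).$$

The function $\varphi(x)=(1+x)\log(1+x)$ satisfies $\varphi''\le2$ on $[-\frac12,\frac12]$. By the chain rule and Taylor's theorem, the low-noise error equals
$$\mathbb E\big[\varphi(\pm th)-\varphi(\pm th_a)\big]\le t^2\,\mathbb E(h-h_a)^2\le t^2(1-\mathbb Eh_a^2)\le2t^2\big(1-\mathrm{TV}(P_a,P'_a)\big).$$
The two errors sum to at most $2t^2\zeta\le\delta$. Also $\mathrm{TV}(p^+,p^-)=t\,\mathrm{TV}(P,P')\ge t/2$. The claim about procedures follows from the triangle inequality. ∎

### B.5 Proof of Corollary 1

Here $u_f^2=(d/f)^\alpha$. Part 1 follows from $\min\{1,u_f^2\}\le\lambda_f\le u_f^2$.

For part 2, first let $w<1$. Then $\lambda_f\asymp\min\{1,u_f^2\}$, and these terms sum to order $d$.

Now let $w\ge1$, and put $k=dw^{-1/\alpha}\in[1,N]$. Since $L_f\le\frac52w$ whenever $u_f\ge1$, every coordinate satisfies $\lambda_f\le2\min\{u_f^2,(u_fw)^{2/3}\}$. Hence
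$$\Lambda\le2w\int_0^\infty\min\{(k/x)^\alpha,(k/x)^{\alpha/3}\}\,dx=2wk\Big(\frac3{3-\alpha}+\frac1{\alpha-1}\Big).$$
For $f\le k$, we have $u_f^2\ge w$ and $r\ge w$. If $u_f\le\sqrt r$, then $L_f\ge w$, so $(u_fL_f)^{2/3}\ge w$. Otherwise $(u_fL_f)^{2/3}\ge e^{w/3}\ge w/3$. Thus $\Lambda\ge w\lfloor k\rfloor/3$. ∎

## Appendix C: Analysis of Self-Filling

### C.1 Two preliminary bounds

**The initial kernel.** For every law $p$ on $S$,
$$\mathbb E_{V\sim p_b}\mathrm{KL}\big(B_p(\cdot|V)\,\|\,G_0(\cdot|V)\big)\le D.\tag{6}$$
By convexity, it suffices to bound the divergence after also conditioning on $X$. Given $(X,V)$, the vector $U$ is Gaussian with mean $X+(V-X)/r^2$ and covariance $(b^2-a^2)I/r^2$. A coordinate with $u_f\ge1$ contributes, in expectation,
$$\tfrac12(r^{-2}-1+2w)+\tfrac12(1-r^{-2})=w.$$
A coordinate with $u_f<1$ contributes at most $\frac12(1-r^{-2})u_f^2\le wu_f^2$. Summing proves (6).

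**The residual.** Let $m=\frac1k\sum_{j<k}\mathrm{TV}(p^j_b,\mu)$. Then
$$\mathrm{Res}(\bar p)\le2m+\sqrt{\tau/2}+1/k.\tag{7}$$
Indeed, $p^{j+1}=\mu G_{j+1}R$, while $p_a^jR=p_b^jB_{p^j}R$. The retraining condition under $p^j$ and Pinsker's inequality give
$$\mathrm{TV}(p^{j+1},p_a^jR)\le\mathrm{TV}(\mu,p_b^j)+\sqrt{\tau/2}.$$
The average of $p^1,\dots,p^k$ is within $1/k$ of $\bar p$. Averaging over $j$ therefore bounds $\mathrm{TV}(\bar p,\bar p_aR)$ by $m+\sqrt{\tau/2}+1/k$. Adding $\mathrm{TV}(\bar p_b,\mu)\le m$ proves (7).

### C.2 Proof of Theorem 3

Let $K_j=\mathrm{KL}(p\|p^j)$. Compare the joint law of $(V,U,X)$ under $p$ with its law under the sampler. The chain rule, data processing and (6) give $K_0\le\delta+D$. They also give
$$\begin{aligned}K_{j+1}&\le\delta+\tau+\mathbb E_{V\sim p_b}\mathrm{KL}\big(B_p(\cdot|V)\,\|\,B_{p^j}(\cdot|V)\big)\\&=\delta+\tau+\mathrm{KL}(p_a\|p_a^j)-\mathrm{KL}(p_b\|p_b^j).\end{aligned}\tag{8}$$
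Since $\mathrm{KL}(p_a\|p^j_a)\le K_j$, all terms are finite by induction, and the inequality telescopes:
$$\frac1k\sum_{j<k}\mathrm{KL}(p_b\|p_b^j)\le\delta+\tau+\frac{\delta+D}k\le2\varepsilon^2.$$
By Pinsker's and Jensen's inequalities, $m\le\varepsilon+\sqrt{\delta/2}$. Since $1/k\le\varepsilon$, inequality (7) gives $\mathrm{Res}(\bar p)\le6\varepsilon$.

The law $\bar p$ is supported in $S$, and $\mathrm{Res}(p)\le\varepsilon$. So (3) gives $\mathrm{TV}(\bar p,p)\le7e^{48\Lambda+9}\varepsilon\le e^{48\Lambda+11}\varepsilon$. ∎

### C.3 Proof of Theorem 4

We show that, for every $k\ge1$,
$$\mathrm{Res}(\bar p)\le5\Big(\sqrt{(D+1)/k}+k\sqrt\eta\Big).\tag{9}$$
For the stated $k$, both $p$ and $\bar p$ then have residual at most $15(D+1)^{1/3}\eta^{1/6}$, which proves the theorem. Residuals never exceed 2, so we may assume $k^2\eta\le\frac14$.

**A representation of the iterates.** Consider the chain that obtains $(U^j,V^j)$ by noising $X^j$ and then draws $X^{j+1}\sim R(\cdot|U^j)$. Let $\mathbb Q$ be its law when $X^0\sim p^0$. Put
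$$W_j=\prod_{i<j}\frac{\mu(V^i)}{p_b^i(V^i)}.$$
Under $\mathbb Q$ weighted by $W_j$, the law of $X^j$ is $p^j$. This holds for $j=0$. If it holds for $j$, then the next factor changes the law of $V^j$ to $\mu$ and leaves $B_{p^j}$ as the conditional law of $U^j$. So $X^{j+1}$ has law $\mu B_{p^j}R=p^{j+1}$. In particular, $\mathbb E_{\mathbb Q}W_k=1$.

**A comparison chain.** Let $\tilde\mu$ be the normalization of $\min(p_b,\mu)$, whose mass is at least $1-\eta\ge\frac12$. Put $\rho=\tilde\mu B_pR$. Then $\mathrm{TV}(\rho,p)\le\mathrm{Res}(p)\le\eta$. By the chain rule and (6), $\mathrm{KL}(\rho\|p^0)\le2D+1$.

Start the chain from $\rho$, and let $\pi_j$ be the density of $V^j$. One step of the chain moves $p$ by at most $\eta$ in TV, so $\mathrm{TV}(\pi_j,\mu)\le(j+2)\eta$. Accept a path with probability
$$\prod_{j<k}\min\{1,\mu(V^j)/\pi_j(V^j)\}.$$
The overall acceptance probability $s$ is at least $1-2k^2\eta\ge\frac12$. Let $\mathbb P$ be the law of an accepted path, and let $\hat\pi_j$ be the density of $V^j$ under $\mathbb P$.

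Since $\hat\pi_j\le\mu/s$,
$$\mathrm{KL}(\hat\pi_j\|\mu)\le\log(1/s)\le4k^2\eta,\qquad \mathrm{TV}(\hat\pi_j,\mu)\le1-s\le k\sqrt\eta.$$
Moreover, $d\mathbb P/d\mathbb Q\le s^{-1}(d\rho/dp^0)(X^0)$, and the law of $X^0$ under $\mathbb P$ is at most $\rho/s$. By (4), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le4D+5$.

**Conclusion.** The Donsker–Varadhan inequality and $\mathbb E_{\mathbb Q}W_k=1$ give
$$\sum_{j<k}\big[\mathrm{KL}(\hat\pi_j\|p_b^j)-\mathrm{KL}(\hat\pi_j\|\mu)\big]=\mathbb E_{\mathbb P}\log W_k\le4D+5.$$
By Pinsker's inequality,
$$m\le\sqrt{\frac{4D+5}{2k}+2k^2\eta}+k\sqrt\eta.$$
Substituting this in (7) with $\tau=0$ proves (9). ∎

### C.4 Proof of Proposition 1

We use the entropic stability argument of Chen and Eldan [22]. Fix $j$, and write $\gamma=\sigma^{-2}$. Let $h$ and $h'$ be the optimal denoisers of $p$ and $p^j$ at level $\sigma$. Define
$$\Phi(\gamma)=K_j-\mathrm{KL}(p_\sigma\|p_\sigma^j).$$
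By the chain rule, $\Phi(\gamma)$ is the mean, under $p_\sigma$, of the KL divergence between the two posteriors of $X$. The mismatched estimation identity [23] states that $\Phi'(\gamma)=-\frac12\mathbb E_{p_\sigma}|h-h'|^2$.

The Jacobian of $h'$ is $\gamma$ times the posterior covariance under $p^j$. For $\sigma\in[a,b]$, every such covariance is therefore at most $(\beta/\gamma)I$. An exponential tilt of a posterior is the posterior at another input, so each posterior is sub-Gaussian with variance proxy $\beta/\gamma$. By the Donsker–Varadhan inequality, $|h-h'|^2$ is at most $2\beta/\gamma$ times the KL divergence between the posteriors.

Hence $\Phi'\ge-(\beta/\gamma)\Phi$, and so $\Phi(a^{-2})\ge r^{-2\beta}\Phi(b^{-2})$. By (8),
$$K_{j+1}\le\delta+\tau+\Phi(b^{-2})-\Phi(a^{-2})\le\delta+\tau+(1-r^{-2\beta})K_j.$$
Iterating from $K_0\le D+\delta$ proves the claim. ∎

### C.5 Proof of Proposition 2

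Choose $\xi,x_0>0$ with $e^{-\xi^2b^2/2}=\delta$ and $e^{-x_0^2/8a^2}=\delta/2$. With $g=\mathcal N(0,b^2)$, set
$$p=[0]\otimes g,\qquad q^{\rm hi}=[0]\otimes\big(1+\tfrac12\sin\xi x\big)g,\qquad q^{\rm lo}=\tfrac12\big([0]+[x_0]\big)\otimes g.$$

*Validity.* The density ratio $q_b^{\rm hi}/p_b$ is $1+\frac12\sqrt\delta\sin(\xi y/2)$, where $y$ is the second coordinate. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, the high-noise error is at most $\delta/4$. The low-noise error is $\mathbb E_{[0]_a}\log(1+d[x_0]_a/d[0]_a)$. Since $\log(1+x)\le\sqrt x$, it is at most $\mathrm{BC}([0]_a,[x_0]_a)=\delta/2$.

*Switching at $s^2\ge ab$.* The first output coordinate equals $x_0$ with probability at least $\frac12(1-\mathrm{TV}([0]_s,[x_0]_s))$. By (4), this is at least
$$\tfrac14e^{-x_0^2/4s^2}\ge\tfrac14(\delta/2)^{2/r}\ge\delta^{2/r}/16.$$

*Switching at $s^2\le ab$.* In the second coordinate, noising and then denoising under $g$ is a reversible Gaussian kernel with correlation $\theta=b^2/(b^2+s^2)\ge\frac12$. The output density relative to $g$ is therefore $1+\frac12\delta^{1-\theta^2}\sin(\theta\xi x)$. We have $1-\theta^2\le2/r$, and
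$$\mathbb E_g|\sin\theta\xi X|\ge\mathbb E_g\sin^2(\theta\xi X)\ge\tfrac12(1-\delta)\ge\tfrac14.$$
The TV error is again at least $\delta^{2/r}/16$. ∎

### C.6 Proof of Corollary 2

Couple the two rollouts maximally at each decision, with shared environment randomness, until their actions first differ. The probability that this happens at step $h$ is at most $\mathbb E\,\mathrm{TV}(p(\cdot|O_h),\bar p(\cdot|O_h))$, where $O_h$ follows the expert's rollout. Apply Theorem 3 at each observation, sum over $h$, and use the concavity of the square root. ∎
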